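# Sharp neural network expression rates in high dimension: size, depth and width for holomorphic maps of countably many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u:[-1,1]^{\mathbb N}\to\mathbb R$ be $(\boldsymbol b,\varepsilon)$-holomorphic with $\boldsymbol b\in\ell^p$, $0<p<1$, and put $s=1/p-1$. Schwab and Zech obtained the uniform error $O(n^{-s})$ with ReLU networks of size $O(n\log n\log\log n)$ and depth $O(\log n\log\log n)$. We prove that size $O(n)$ and $2\lceil s/2\rceil-1$ hidden layers suffice, and that this depth is minimal. For $p\ge1/3$ it is a single hidden layer. Linear size and bounded depth still suffice under the weaker hypothesis $b_j=O(j^{-1/p})$, where truncated Taylor expansions miss the rate. This gives the exact order of the error for algebraically decaying $\boldsymbol b$. In terms of the network width, we show that the optimal rate is $2/p-3/2$, which is more than twice $s$. Networks of optimal size attain it up to an arbitrarily small loss. In terms of the number of hidden units, networks of bounded depth attain every rate below $3/(2p)-1$.

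**Key words:** Generalized polynomial chaos, ReLU networks, Ridge functions, Lower bounds, Uncertainty quantification

**Subject Classification:** 41A25, 41A46, 68T07

## 1 Introduction

Quantities of interest of PDEs with uncertain coefficients are often holomorphic functions of infinitely many parameters $y_j\in[-1,1]$. A sequence $\boldsymbol b=(b_j)_{j\in\mathbb N}$ measures the influence of the individual parameters. For $\boldsymbol b\in\ell^p$ and $s=1/p-1>0$, the main theorem of Schwab and Zech [22, Thm. 3.9] provides ReLU neural networks (NNs for short) $\tilde u_n$ with

$$\|u-\tilde u_n\|_\infty=O(n^{-s}),\quad \operatorname{size}(\tilde u_n)=O(n\log n\log\log n),\quad \operatorname{depth}(\tilde u_n)=O(\log n\log\log n). \tag{1.1}$$

These NNs emulate, in parallel, $n$ terms of a generalized polynomial chaos (gpc) expansion of $u$.

This paper determines the size, the depth and the width that such an accuracy requires. The logarithms in the size can be removed, the depth can be taken constant, and the width can be taken smaller than $\sqrt n$.

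### 1.1 Earlier results on expression rates

Opschoor, Schwab and Zech [16] extended the approach of [22] to maps that are holomorphic on polyellipses. Versions for operators are given in [9] and surveyed in [21]. These ReLU constructions emulate polynomials, and their depth grows with the accuracy. For the tanh activation, De Ryck, Lanthaler and Mishra [5] reach the error in (1.1) with one hidden layer, at the superpolynomial width $O(n(C\log n)^{C\log n})$. Adcock, Dexter and Moraga [1] prove lower bounds for a different problem, the recovery of such maps from linear measurements. To our knowledge, (1.1) has remained the best published ReLU bound in the uniform norm.

In fixed dimension, it is well known that bounded depth suffices for a given algebraic rate and that the depth has to grow with the rate [23, 18, 14]; see [11] for analytic functions. The constants in the upper bounds depend on the dimension, so these results do not cover countably many variables. Gribonval, Kutyniok, Nielsen and Voigtlaender [8] determined how many linear pieces a univariate NN with given depth and number of weights can have. Our lower bound on the depth rests on their count.

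We use two classical compression methods. One is Maurey's sampling argument, in the forms found in [3, 6, 10]. The other is the cut decomposition of Frieze and Kannan [7], which we apply to dyadic blocks of a Taylor expansion. Such blocks were used by Li and Zhang [13] to bound Kolmogorov widths of holomorphic images.

### 1.2 Scope of the results

The table lists NNs with uniform error $O(n^{-s})$, where $s=1/p-1$. The architecture and the notion of size are those of [22], and $\eta>0$ is arbitrary.

| Result | Hypothesis | Size | Depth | Further bound |
|---|---|---|---|---|
| [22, Thm. 3.9] | $\boldsymbol b\in\ell^p$ | $O(n\log n\log\log n)$ | $O(\log n\log\log n)$ | |
| Thm. 3.4 | $\boldsymbol b\in\ell^p$ | $O(n)$ | $2\lceil s/2\rceil-1$ | |
| Cor. 3.6 | $b_j=O(j^{-1/p})$ | $O(n)$ | $2\lfloor s/2\rfloor+1$ | |
| Thm. 3.7 (i) | $b_j=O(j^{-1/p})$ | $O(n)$ | unbounded | width $O(n^{\frac{2s}{4s+1}+\eta})$ |
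| Thm. 3.7 (ii) | $b_j=O(j^{-1/p})$ | $O(n)$ | $O(1)$ | $O(n^{\frac{2s}{3s+1}+\eta})$ hidden units |

For monotone sequences, $\boldsymbol b\in\ell^p$ implies $b_j=O(j^{-1/p})$. Every row therefore applies under the hypothesis of [22]. Moreover, we only require holomorphy on polyellipses.

Theorem 3.8 gives three lower bounds. They show that the depth in Thm. 3.4 is minimal. For $b_j\asymp j^{-1/p}$ they also show that the size $O(n)$ and the width exponent $2s/(4s+1)$ are optimal. We do not know whether the exponent in the last row is optimal.

For activations such as tanh, one hidden layer and size $O(n)$ suffice for every $p$. For these activations this improves [22, Thm. 3.10] and the result of [5].

### 1.3 Notation

The set $U=[-1,1]^{\mathbb N}$ carries the product topology, and $\|\cdot\|_\infty$ is the supremum norm. The sequence $\boldsymbol b$ is always positive, nonincreasing and summable. We write $\mathcal F$ for the set of finitely supported $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$ and put
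$$|\boldsymbol\nu|=\sum_j\nu_j,\qquad \boldsymbol\nu!=\prod_j\nu_j!,\qquad w_{\boldsymbol\nu}=\prod_j(1+\nu_j).$$
For finitely supported $\boldsymbol\omega\in\mathbb Z^{\mathbb N}$ let $\langle\boldsymbol\omega\rangle=1+\sum_j|\omega_j|$. Positive constants $c,C$ may depend on $\boldsymbol b$, $\varepsilon$, the activation and fixed parameters such as $p,k,\eta$. They never depend on $u$ or $n$.

### 1.4 Outline

Sec. 2 turns gpc expansions into sparse sums of ridge functions and states the two compression lemmas. Secs. 3.1–3.3 construct NNs for sums of ridge functions. The upper bounds are proved in Secs. 3.4 and 3.5, and the lower bounds in Sec. 3.6. Sec. 4 treats a diffusion problem, and Sec. 5 lists what remains open.

## 2 Polynomial chaos and ridge expansions

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy

For $\rho>1$ let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|<\rho\}$ be the open Bernstein ellipse.

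**Definition 2.1.** *The class $\mathcal H(\boldsymbol b,\varepsilon)$ consists of the continuous $u:U\to\mathbb R$ with the following property. Whenever $N\in\mathbb N$, $\rho_1,\dots,\rho_N>1$ and $\sum_{j\le N}b_j(\rho_j-1)<\varepsilon$, the section $u(y_1,\dots,y_N,0,0,\dots)$ extends to a holomorphic function of modulus at most $1$ on $\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_N}$.*

The ellipse $\mathcal E_\rho$ lies in the disc of radius $\rho$. Hence, by Hartogs' theorem, every real-valued map that is $(\boldsymbol b,\varepsilon)$-holomorphic in the sense of [22, Def. 2.1] belongs to $\mathcal H(\boldsymbol b,\varepsilon)$ after division by its bound $C_u$.

Given $J\in\mathbb N$, split $\boldsymbol\nu\in\mathcal F$ into $\boldsymbol\nu_E=(\nu_j)_{j\le J}$ and $\boldsymbol\nu_F=(\nu_j)_{j>J}$. For $\boldsymbol\mu\in\mathbb N_0^J$ let $T_{\boldsymbol\mu}(\boldsymbol y)=\prod_{j\le J}T_{\mu_j}(y_j)$, where $T_m(\cos t)=\cos mt$. The next lemma is a variant of the standard coefficient bound of [4].

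**Lemma 2.2.** *There are $A>0$, $\kappa\in(0,1)$ and $J_0\in\mathbb N$ such that, for every $J\ge J_0$, every $u\in\mathcal H(\boldsymbol b,\varepsilon)$ has an absolutely and uniformly convergent expansion*
$$u(\boldsymbol y)=\sum_{\boldsymbol\nu\in\mathcal F}c_{\boldsymbol\nu}T_{\boldsymbol\nu_E}(\boldsymbol y)\prod_{j>J}y_j^{\nu_j},\qquad |c_{\boldsymbol\nu}|\le2^J\kappa^{|\boldsymbol\nu_E|}\frac{|\boldsymbol\nu_F|!}{\boldsymbol\nu_F!}\prod_{j>J}(Ab_j)^{\nu_j}. \tag{2.1}$$

*Proof.* Put $\kappa^{-1}=1+\varepsilon/(4\|\boldsymbol b\|_{\ell^1})$ and $A=8e/\varepsilon$. Choose $J_0$ with $A\sum_{j>J_0}b_j\le1/2$. Expand each section with $N\ge J$ in Chebyshev polynomials of $y_1,\dots,y_J$ and in powers of the other variables. The coefficient $c_{\boldsymbol\nu}$ is the same for all $N$ with $\operatorname{supp}\boldsymbol\nu\subseteq\{1,\dots,N\}$.

Fix $\boldsymbol\nu$ and let $d=|\boldsymbol\nu_F|$. For $j\le J$ take $\rho_j=\kappa^{-1}$. For $j>J$ take $\rho_j=2r_j+1$, where $r_j=1+\varepsilon\nu_j/(8b_jd)$, or $r_j=1$ if $d=0$. Then $\sum_jb_j(\rho_j-1)\le3\varepsilon/4$, and for $j>J$ the ellipse $\mathcal E_{\rho_j}$ contains the closed disc of radius $r_j$. So the expansions converge to the sections. Cauchy's estimate, after the substitution $y_j=(z_j+z_j^{-1})/2$ for $j\le J$, gives
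$$|c_{\boldsymbol\nu}|\le2^J\kappa^{|\boldsymbol\nu_E|}\prod_{j>J}r_j^{-\nu_j}.$$
The bound in (2.1) follows from $d^d\le e^dd!$ and $\nu_j^{\nu_j}\ge\nu_j!$. By the multinomial theorem these bounds are summable. Since $u$ is continuous, we may let $N\to\infty$. □

### 2.2 Summability of ridge coefficients

For $\tau\ge1$ let $\mathcal D_\tau$ be the set of functions
$$\phi(\boldsymbol y)=\langle\boldsymbol\omega\rangle^{-\tau}\cos\big(\tfrac\pi2\boldsymbol\omega\cdot\boldsymbol y+\theta\big),\qquad\boldsymbol\omega\in\mathbb Z^{\mathbb N}\text{ finitely supported},\quad\theta\in\mathbb R.$$
For $0<q\le1$ let $\|f\|_{q,\tau}$ be the infimum of $(\sum_i|a_i|^q)^{1/q}$ over all representations $f=\sum_ia_i\phi_i$ on $U$ with $\phi_i\in\mathcal D_\tau$. Then $\|f\|_\infty\le\|f\|_{q,\tau}$, and $\|\cdot\|_{q,\tau}^q$ is countably subadditive.

Setting variables to zero turns $\phi\in\mathcal D_\tau$ into $c\phi'$ with $\phi'\in\mathcal D_\tau$ and $0<c\le1$. If $f$ is a function of $y_1,\dots,y_N$ only, we may and do use representations in these variables only.

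**Lemma 2.3.** *There is $R=R(q,\tau)>0$ with the following property. If $\boldsymbol\nu\in\mathcal F$ and $P_j$ are real polynomials with $\deg P_j\le\nu_j$ and $|P_j|\le1$ on $[-1,1]$, then*
$$\Big\|\prod_{j\in\operatorname{supp}\boldsymbol\nu}P_j(y_j)\Big\|_{q,\tau}\le w_{\boldsymbol\nu}^R.$$

*Proof.* Fix an integer $r>\tau+1/q$ and let $\nu_j\ge1$. By Markov's inequality, the derivatives of $P_j$ up to order $r$ are bounded by $\nu_j^{2r}$ on $[-1,1]$. Continue $P_j$ beyond $\pm1$ by its Taylor polynomials of degree $r$ at these points. Multiply by a fixed smooth cutoff which equals $1$ on $[-1,1]$ and has support in $(-2,2)$.

The $4$-periodic extension has $C^r$ norm at most $C\nu_j^{2r}$. Its Fourier coefficients thus satisfy $|\hat P_j(l)|\le C\nu_j^{2r}(1+|l|)^{-r}$. Since $1+\nu_j\ge2$, a suitable $R$ gives
$$\Big(\sum_{l\in\mathbb Z}\big((1+|l|)^\tau|\hat P_j(l)|\big)^q\Big)^{1/q}\le C\nu_j^{2r}\le(1+\nu_j)^R.$$
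Multiply the Fourier series, use $\langle\boldsymbol\omega\rangle\le\prod_j(1+|\omega_j|)$, and take real parts. □

**Proposition 2.4.** *Let $\boldsymbol b\in\ell^q$, $0<q\le1$, and $\tau\ge1$. Every $u\in\mathcal H(\boldsymbol b,\varepsilon)$ can be written as $u=\sum_{j\ge1}u_j$, where $u_j$ depends only on $y_1,\dots,y_j$ and $\|u_j\|_{q,\tau}\le Cb_j$.*

*Proof.* Put $x_j=(2^RAb_j)^q$ and choose $J\ge J_0$ with $\sum_{j>J}x_j\le1/2$. Let $u_j$ collect the terms of (2.1) with $\max\operatorname{supp}\boldsymbol\nu=j$. The constant term is assigned to $u_1$. Since $w_{\boldsymbol\nu}\le(1+|\boldsymbol\nu_E|)^J2^{|\boldsymbol\nu_F|}$ and $q\le1$,
$$(w_{\boldsymbol\nu}^R|c_{\boldsymbol\nu}|)^q\le C\Big[(1+|\boldsymbol\nu_E|)^{JR}\kappa^{|\boldsymbol\nu_E|}\Big]^q\cdot\Big[\frac{|\boldsymbol\nu_F|!}{\boldsymbol\nu_F!}\prod_{i>J}x_i^{\nu_i}\Big].$$
The first factor is summable over $\boldsymbol\nu_E$. The sum of the second over all $\boldsymbol\nu_F$ equals the sum of $x_{i_1}\cdots x_{i_d}$ over all finite words in letters $i>J$, which is at most $2$. The words containing a given letter $j>J$ contribute at most $x_j\sum_{d\ge1}d\,2^{1-d}=4x_j$.

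Lemma 2.3 now gives $\|u_j\|_{q,\tau}\le Cb_j$ for $j>J$. For the finitely many $j\le J$ it gives $\|u_j\|_{q,\tau}\le C$, which suffices because $b_J>0$. □

### 2.3 Compression in the uniform norm

The first lemma is Maurey's sampling argument, combined with the contraction principle as in [10].

**Lemma 2.5.** *Let $f=\sum_ia_i\phi_i$, where the $\phi_i\in\mathcal D_\tau$ depend only on $y_1,\dots,y_N$, and let $\Sigma=\sum_i|a_i|<\infty$. For every $W\in\mathbb N$ there are $\phi^{(1)},\dots,\phi^{(W)}\in\mathcal D_\tau$ in the same variables with*
$$\Big\|f-\frac\Sigma W\sum_{i=1}^W\phi^{(i)}\Big\|_\infty\le2(1+\pi)\,\Sigma\sqrt{N/W}.$$

*Proof.* Since $\mathcal D_\tau=-\mathcal D_\tau$, we may assume $a_i\ge0$ and $\Sigma=1$. Draw the $\phi^{(i)}$ independently, choosing $\phi_l$ with probability $a_l$. By symmetrization, the expected error is at most $\frac2W\mathbb E\|\sum_i\epsilon_i\phi^{(i)}\|_\infty$, with independent uniform signs $\epsilon_i$.

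Condition on the sample. Write $\phi^{(i)}(\boldsymbol y)=\phi^{(i)}(0)+g_i(\boldsymbol v_i\cdot\boldsymbol y)$ with $\boldsymbol v_i=\boldsymbol\omega_i/\langle\boldsymbol\omega_i\rangle$. Then $\|\boldsymbol v_i\|_{\ell^2}\le1$, $g_i(0)=0$, and $g_i$ is $\pi/2$-Lipschitz. The contraction principle [12, Thm. 4.12] states that
$$\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_ih_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|$$
for bounded $T\subset\mathbb R^W$ and $1$-Lipschitz $h_i$ with $h_i(0)=0$. Therefore
$$\mathbb E\Big\|\sum_i\epsilon_i\phi^{(i)}\Big\|_\infty\le\sqrt W+\pi\,\mathbb E\Big\|\sum_i\epsilon_i\boldsymbol v_i\Big\|_{\ell^1}\le\sqrt W+\pi\sqrt{NW}.$$
Some sample has error at most the expected one. □

The second lemma is a form of the cut decomposition [7]. For $\boldsymbol x^i\in[-1,1]^{D_i}$, $1\le i\le d$, a *simple term* is a product $c\,z_1(\boldsymbol x^1)\cdots z_d(\boldsymbol x^d)$, where $|c|\le1$ and each $z_i$ is a linear form bounded by $1$ on $[-1,1]^{D_i}$.

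**Lemma 2.6.** *Let $d\ge1$, $V=D_1\cdots D_d$ and $F=V^{-1}\sum_{j_1,\dots,j_d}a_{j_1\dots j_d}x^1_{j_1}\cdots x^d_{j_d}$ with $|a_{j_1\dots j_d}|\le1$.*

*(i) $F$ is a sum of $V/\max_iD_i$ simple terms.*

*(ii) For every $r\in\mathbb N_0$, a sum of at most $r$ simple terms approximates $F$ uniformly with error at most $(r+1)^{-1/2}$.*

*Proof.* For (i), group the monomials according to all indices except one with the largest range.

For (ii), use the inner product $(a,a')=V^{-1}\sum_{\boldsymbol j}a_{\boldsymbol j}a'_{\boldsymbol j}$ on tensors. Then $(a,a)\le1$, and tensor products $e$ of sign vectors satisfy $(e,e)=1$. By multilinearity, the uniform norm of the form belonging to a tensor $a'$ is $\max_e|(a',e)|$.

Start with $a'=a$. While some $e$ has $|(a',e)|>(r+1)^{-1/2}$, replace $a'$ by $a'-(a',e)e$. Each step subtracts a simple term and lowers $(a',a')$ by more than $1/(r+1)$. Hence there are at most $r$ steps. □

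## 3 Neural network approximations

### 3.1 NN architecture

As in [22, Sec. 3.1], an NN of *depth* $L\ge1$ has the form
$$A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,$$
with affine maps $A_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell}$, $N_{L+1}=1$, and an activation $\sigma$ acting componentwise. Its inputs are finitely many of the $y_j$. Its *size* is $N_0+\dots+N_L$ plus the number of nonzero weights, that is, of nonzero matrix entries. It has $N_1+\dots+N_L$ *hidden units*, and its *width* is $\max_{1\le\ell\le L}N_\ell$. Unless stated otherwise, $\sigma(x)=\max\{0,x\}$ is the ReLU. The zero function counts as an empty NN.

A linear combination of NNs of depth $L$ is an NN of depth $L$, and its size is at most the sum of their sizes. A value $z$ that is affine in one layer and satisfies $|z|\le B$ can be *stored* in one ReLU unit $\sigma(z+B)$ of the next layer. Subsequent units read $z$ from it by adjusting their biases. Carrying a stored value costs one unit and one weight per layer.

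### 3.2 ReLU NNs of fixed depth in one variable

We need an auxiliary univariate estimate without logarithmic losses. As in the sawtooth NNs of [8], wide and narrow layers alternate.

**Proposition 3.1.** *Let $k,m\in\mathbb N$ and $g\in C^{2k}([0,1])$. There is a ReLU NN $\tilde g$ of depth $2k-1$ with $\tilde g(0)=g(0)$, $\tilde g(1)=g(1)$ and*
$$\operatorname{size}(\tilde g)\le C_km,\qquad\sup_{[0,1]}|g-\tilde g|\le C_k\|g\|_{C^{2k}}m^{-2k}. \tag{3.1}$$

*Proof.* Let $\Lambda_0,\dots,\Lambda_m$ be the hat functions for the nodes $j/m$, and let $I_mg$ be the piecewise linear interpolant of $g$. On $[0,1]$, every linear combination of the $\Lambda_j$ is an affine function of the units $\sigma(x-j/m)$, $0\le j<m$. For $k=1$ take $\tilde g=I_mg$. Let $k\ge2$ and assume the result for $k-1$.

*Step 1: The interpolation error.* For $x=(j+t)/m$ with $t\in[0,1]$, Taylor's formula gives
$$\Big|g(x)-I_mg(x)-\sum_{i=2}^{2k-1}c_{ij}(t^i-t)\Big|\le2\|g\|_{C^{2k}}m^{-2k},\qquad c_{ij}=\frac{g^{(i)}(j/m)}{i!\,m^i}. \tag{3.2}$$
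Let $h_i$ be the NN of depth $2k-3$ which the induction hypothesis provides for $t^i-t$. Its error is at most $C_km^{-2k+2}$, and $h_i(0)=h_i(1)=0$.

*Step 2: Homogenization.* For $\alpha,\alpha'\ge0$ put
$$H_i(\alpha,\alpha')=(\alpha+\alpha')\,h_i\Big(\frac{\alpha'}{\alpha+\alpha'}\Big),\qquad H_i(0,0)=0.$$
This is an NN of depth $2k-3$ and size at most $C_km$. To see it, feed $\alpha'$ into $h_i$, carry $\alpha+\alpha'$ through all layers, and replace each bias $c$ by $c(\alpha+\alpha')$. By positive homogeneity of $\sigma$, each unit then takes $\alpha+\alpha'$ times its original value at $\alpha'/(\alpha+\alpha')$. We have
$$H_i(\alpha,0)=H_i(0,\alpha')=0,\qquad H_i(c(1-t),ct)=c\,h_i(t)\quad(c\ge0,\ 0\le t\le1). \tag{3.3}$$

*Step 3: Assembly.* Write $c^\pm=\max\{0,\pm c\}$. With $j$ ranging over $0,\dots,m-1$ and congruences taken modulo $3$, define
$$\tilde g=I_mg+\sum_{i=2}^{2k-1}\sum_{e=0}^2\sum_\pm\pm H_i\Big(\sum_{j\equiv e}c_{ij}^\pm\Lambda_j,\ \sum_{j\equiv e}c_{ij}^\pm\Lambda_{j+1}\Big).$$
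The first layer consists of the units $\sigma(x-j/m)$. The second holds $I_mg$ and the $O(k)$ nonnegative arguments of the $H_i$, at a cost of $O(km)$ weights. Thus $\tilde g$ has depth $2k-1$ and size at most $C_km$.

Let $x=(l+t)/m$ with $t\in[0,1]$. If $l\equiv e$, the arguments of $H_i$ are $c_{il}^\pm(1-t)$ and $c_{il}^\pm t$. If $l\equiv e+1$, the first argument vanishes. If $l\equiv e+2$, the second vanishes. By (3.3),
$$\tilde g(x)=I_mg(x)+\sum_{i=2}^{2k-1}c_{il}h_i(t).$$
This gives the endpoint values. Together with (3.2) and $|c_{il}|\le\|g\|_{C^{2k}}m^{-2}$, it also gives (3.1). □

### 3.3 Smooth activations and sums of ridge functions

We call a continuous activation *smooth* if there is an open interval on which it is infinitely differentiable and not a polynomial. Examples are tanh, the logistic function and softplus. The following fact is known.

**Proposition 3.2** ([15], [20, Sec. 3]). *For a smooth activation and every $k$, (3.1) holds with an NN of depth $1$.*

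*Proof.* By [20, Sec. 3], every polynomial of degree less than $m$ is a uniform limit on $[0,1]$ of NNs of depth $1$ with $m$ hidden units. Apply Jackson's theorem. □

In the next lemma and in Sec. 3.4 we use the abbreviation
$$L_k=2k-1\ \text{ for the ReLU},\qquad L_k=1\ \text{ for a smooth activation}.$$

**Lemma 3.3.** *Let $k\in\mathbb N$, $0<t\le2k$, $q=1/(1+t)$ and $\|f\|_{q,4k}<\infty$. For every $x>0$ there is an NN $\tilde f$ of depth $L_k$ with*
$$\operatorname{size}(\tilde f)\le C_kx,\qquad\|f-\tilde f\|_\infty\le C_k\|f\|_{q,4k}\,x^{-t}.$$
*If $f$ depends only on $y_1,\dots,y_N$, then $\tilde f$ has no other inputs.*

*Proof.* First let $\phi\in\mathcal D_{4k}$ have frequency $\boldsymbol\omega$. Then
$$\phi(\boldsymbol y)=g\Big(\frac12+\frac{\boldsymbol\omega\cdot\boldsymbol y}{2\langle\boldsymbol\omega\rangle}\Big)\quad\text{with}\quad\|g\|_{C^{2k}([0,1])}\le\pi^{2k}\langle\boldsymbol\omega\rangle^{-2k}.$$
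If $x\ge\langle\boldsymbol\omega\rangle$, apply (3.1) with $m=\lfloor x/\langle\boldsymbol\omega\rangle\rfloor$ and insert the affine argument into the first layer. Since $\boldsymbol\omega$ has fewer than $\langle\boldsymbol\omega\rangle$ nonzero entries, the size is at most $C_k\langle\boldsymbol\omega\rangle m\le C_kx$. The error is at most $C_kx^{-2k}$. If $x<\langle\boldsymbol\omega\rangle$, use the empty NN, whose error is at most $\langle\boldsymbol\omega\rangle^{-4k}$. In both cases the error is at most $C_k\min\{1,x^{-2k}\}\le C_kx^{-t}$.

Now let $0\ne f=\sum_ia_i\phi_i$ with $a_i\ne0$ and $S:=\sum_i|a_i|^q\le(2\|f\|_{q,4k})^q$. Approximate $\phi_i$ as above with $x_i=x|a_i|^q/S$ in place of $x$. Only finitely many of these NNs are nonempty, and their sizes sum to at most $C_kx$. Since $1-qt=q$, their linear combination has error at most $C_k\sum_i|a_i|x_i^{-t}=C_kS^{1/q}x^{-t}$. □

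### 3.4 Linear size and bounded depth for $(\boldsymbol b,\varepsilon)$-holomorphic maps

**Theorem 3.4.** *Let $\boldsymbol b\in\ell^p$, $0<p<1$, and $s=1/p-1$. There is $C$ such that for all $u\in\mathcal H(\boldsymbol b,\varepsilon)$ and $n\in\mathbb N$ some ReLU NN $\tilde u_n(y_1,\dots,y_n)$ satisfies*
$$\operatorname{size}(\tilde u_n)\le Cn,\qquad\operatorname{depth}(\tilde u_n)\le2\lceil s/2\rceil-1,\qquad\|u-\tilde u_n\|_\infty\le Cn^{-s}.$$
*For a smooth activation the same holds with depth $1$.*

*Proof.* Let $k=\lceil s/2\rceil$. Apply Prop. 2.4 with $q=p$ and $\tau=4k$, and put $f=\sum_{j\le n}u_j$. Then $\|f\|_{p,4k}\le C\|\boldsymbol b\|_{\ell^p}$. Since $b_n\le\|\boldsymbol b\|_{\ell^p}n^{-1/p}$,
$$\|u-f\|_\infty\le C\sum_{j>n}b_j\le Cb_n^{1-p}\|\boldsymbol b\|_{\ell^p}^p\le Cn^{-s}.$$
Apply Lemma 3.3 to $f$ with $t=s$ and $x=n$. □

For $b_j=j^{-1-s}$, both Thm. 3.4 and (1.1) give only the rates below $s$. Truncation of the Taylor series cannot reach the rate $s$. Indeed, the decreasingly ordered Taylor coefficients of $(\sum_jb_jy_j)^2$ behave like $(m^{-1}\log m)^{1+s}$, because the number of pairs with $ij\le x$ is of order $x\log x$. The coefficients are positive, so every $n$-term truncation has error at least $cn^{-s}(\log n)^{1+s}$ at $\boldsymbol y=(1,1,\dots)$.

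The next theorem avoids this loss. Following an idea used in [6], it keeps the large terms and samples the small ones.

**Theorem 3.5.** *Let $\boldsymbol b\in\ell^q$, $0<q\le1$, and $k\in\mathbb N$ with $s_0:=1/q-1\le2k$. Let*
$$0<t<t_*:=\frac{4k}{4k+1}\Big(s_0+\frac12\Big).$$
*For all $u\in\mathcal H(\boldsymbol b,\varepsilon)$ and $n\in\mathbb N$ there is an NN $\tilde u_n(y_1,\dots,y_n)$ of depth $L_k$ and size at most $Cn$ with*
$$\|u-\tilde u_n\|_\infty\le C\sum_{j\ge1}b_j\min\{1,(j/n)^t\}. \tag{3.4}$$

*Proof. Step 1: One dyadic range of variables.* Take the $u_j$ from Prop. 2.4 with $\tau=4k$. For $D\in\{1,2,4,\dots\}$ with $D\le n$, let $f_D$ be the sum of the $u_j$ with $D\le j<2D$ and $j\le n$. Then $f_D=\sum_ia_i\phi_i$ in the first $\min\{2D,n\}$ variables, with $|a_i|$ nonincreasing and
$$\|(a_i)\|_{\ell^q}\le\Gamma:=CD^{1/q}b_D.$$
For $W\in\mathbb N$ we have $\Sigma:=\sum_{i>W}|a_i|\le|a_W|^{1-q}\Gamma^q\le\Gamma W^{-s_0}$. Keep the first $W$ terms and apply Lemma 2.5 to the others. The resulting function $g_D$ satisfies
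$$\|f_D-g_D\|_\infty\le C\Gamma W^{-s_0}(D/W)^{1/2}.$$

Let $q_k=1/(1+2k)\le q$. By Hölder's inequality, the kept coefficients have $\ell^{q_k}$ quasi-norm at most $W^{2k-s_0}\Gamma$. The $W$ sampled coefficients have $\ell^{q_k}$ quasi-norm $W^{2k}\Sigma$. Hence $\|g_D\|_{q_k,4k}\le C\Gamma W^{2k-s_0}$. For $\varrho\ge1$, Lemma 3.3 with exponent $2k$ gives an NN $\tilde f_D$ of size at most $CD\varrho$ with
$$\|f_D-\tilde f_D\|_\infty\le C\Gamma W^{-s_0}\Big[\Big(\frac DW\Big)^{1/2}+\Big(\frac W{D\varrho}\Big)^{2k}\Big].$$
Choose $W=\lceil D\varrho^{4k/(4k+1)}\rceil$. Both terms in the bracket are then at most $C\varrho^{-2k/(4k+1)}$, so that
$$\|f_D-\tilde f_D\|_\infty\le CDb_D\,\varrho^{-t_*}.$$

*Step 2: Summation.* Take $\varrho=(n/D)^{t/t_*}$ and $\tilde u_n=\sum_D\tilde f_D$. The size is at most
$$n+Cn\sum_{D\le n}(D/n)^{1-t/t_*}\le Cn,$$
because $D$ runs through powers of two. The error is at most $C\sum_{j>n}b_j+C\sum_{D\le n}Db_D(D/n)^t$. By monotonicity, $Db_D(D/n)^t\le C\sum_{D/2<j\le D}b_j(j/n)^t$. This proves (3.4). □

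**Corollary 3.6.** *Let $k\in\mathbb N$, $0<s<2k$, $\gamma\in\mathbb R$ and $b_j=O(j^{-1-s}\log^\gamma(1+j))$. For all $u\in\mathcal H(\boldsymbol b,\varepsilon)$ and $n\in\mathbb N$ there is an NN of depth $L_k$ and size at most $Cn$ with error at most $Cn^{-s}\log^\gamma(1+n)$.*

*Proof.* Since $s<2k$, we have $\frac{4k}{4k+1}(s+\frac12)>s$. Thus $t_*>s$ for some $s_0\in(0,s)$, and $\boldsymbol b\in\ell^{1/(1+s_0)}$. Use (3.4) with $t\in(s,t_*)$. □

### 3.5 Width and number of hidden units

An NN must read about $n$ variables to reach the error $n^{-s}$. We now show that far fewer linear combinations of these variables are needed.

**Theorem 3.7.** *Let $s>0$, $b_j\le C_0j^{-1-s}$ for all $j$, and $\eta>0$. There is $C$ such that for all $u\in\mathcal H(\boldsymbol b,\varepsilon)$ and $n\in\mathbb N$ there are ReLU NNs $\tilde u_n$ and $\hat u_n$ with inputs $y_1,\dots,y_n$, size at most $Cn$ and uniform error at most $Cn^{-s}$, for which*

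*(i) $\tilde u_n$ has width at most $Cn^{\frac{2s}{4s+1}+\eta}$;*

*(ii) $\hat u_n$ has at most $Cn^{\frac{2s}{3s+1}+\eta}$ hidden units, and its depth is bounded in terms of $s$ and $\eta$.*

*Proof.* It suffices to prove the bounds with $10\eta$ in place of $\eta$, for all small $\eta$ and all large $n$.

*Step 1: Constants.* Fix $\vartheta\in(0,1)$ with $2s\vartheta<1<(1+2s)\vartheta$. Let $\eta$ be so small that
$$\eta\le\min\Big\{\frac s3,\frac1{30},\frac1{4(4s+1)}\Big\},\qquad\vartheta(2s+2\eta)\le1-\eta,\qquad1-\vartheta-\vartheta(2s-2\eta)\le-\eta. \tag{3.5}$$
Choose $k\in\mathbb N$ with $2k\eta\ge s+2$, and let $R=R(1/(1+2k),4k)$ be as in Lemma 2.3. Put $A_1=\max\{1,AC_0\}$. Finally choose an integer $\ell_0\ge4R$ with $J:=2^{\ell_0}-1\ge J_0$ and
$$2A_1\sum_{\ell\ge\ell_0}2^{-\eta\ell}\le\tfrac12. \tag{3.6}$$
Let $n>J$.

*Step 2: Blocks.* In (2.1), distribute $c_{\boldsymbol\nu}$ equally among the $|\boldsymbol\nu_F|!/\boldsymbol\nu_F!$ orderings of the factors $y_j$, $j>J$. A *block* is a tuple $\beta=(\boldsymbol\mu;D_1,\dots,D_d)$ with $\boldsymbol\mu\in\mathbb N_0^J$, $d\ge0$, and powers of two $D_i>J$, called its sides. For each block put
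$$V=D_1\cdots D_d,\qquad D=\max_iD_i,\qquad Q=V/D,$$
with $V=D=Q=1$ if $d=0$. Then $u=\sum_\beta u_\beta$, where
$$u_\beta=m_\beta T_{\boldsymbol\mu}\,\frac1V\sum_{D_i\le j_i<2D_i}a_{j_1\dots j_d}\,y_{j_1}\cdots y_{j_d},\qquad m_\beta=2^J\kappa^{|\boldsymbol\mu|}A_1^dV^{-s}. \tag{3.7}$$
The coefficients $a_{j_1\dots j_d}$ depend on $\beta$ and have modulus at most $1$.

Fix a value of $D$. Choosing first the position of a largest side and then the other sides, we obtain from (3.6)
$$\sum_{d}\ \sum_{(D_1,\dots,D_d):\,\max_i D_i=D}(2A_1)^dQ^{-\eta}\le2A_1\sum_{d\ge1}d\,2^{1-d}=8A_1. \tag{3.8}$$
The bound $8A_1$ also holds for $D=1$, where only the empty tuple occurs. Hence the $m_\beta$ with a given $D$ sum to at most $CD^{-s}$, and $\sum_\beta m_\beta\le C$. We discard the blocks with $D>n/2$, at an error of at most $Cn^{-s}$. The remaining blocks involve only $y_1,\dots,y_n$.

*Step 3: Ranks.* For each remaining block put $\xi=n/D$, so that $n/V=\xi/Q$, and
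$$X_\beta=\kappa^{|\boldsymbol\mu|}(\xi/Q)^{2s}(\xi Q)^{2\eta},\qquad r_\beta=\min\{Q,\lfloor X_\beta\rfloor\}.$$
Then $m_\beta X_\beta^{-1/2}=2^Jn^{-s}\kappa^{|\boldsymbol\mu|/2}A_1^d(\xi Q)^{-\eta}$. By (3.5),
$$r_\beta\le Q^{1-\vartheta}X_\beta^\vartheta\le\kappa^{\vartheta|\boldsymbol\mu|}\xi(\xi Q)^{-\eta}.$$
We sum over the sides using (3.8) and $d\le2^d$, then over $\boldsymbol\mu$, and then over the dyadic $D\le n/2$. This gives
$$\sum_\beta m_\beta X_\beta^{-1/2}\le Cn^{-s},\qquad\sum_\beta r_\beta\,d\,D\le Cn. \tag{3.9}$$
Since $|u_\beta|\le m_\beta$, the first bound allows us to discard the blocks with $X_\beta<1$.

Call the other blocks *active*. For them, $X_\beta\ge1$ and $\eta\le s/3$ imply $Q\le\xi^2$. Consequently
$$V\le n^2,\qquad X_\beta\le\kappa^{|\boldsymbol\mu|}n^{6\eta}(n/V)^{2s},\qquad|\boldsymbol\mu|\le C\log n,\qquad d\le\frac{2\log_2n}{\ell_0}. \tag{3.10}$$
By (3.8) and $Q\le n^2$, at most $Cn^{2\eta}$ active blocks share the same $\boldsymbol\mu$ and $D$. So there are at most $Cn^{3\eta}$ active blocks.

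*Step 4: Product NNs.* Let $\boldsymbol\mu$ and $d$ obey the last two bounds in (3.10), and let $e\le d+1$. Regard $T_{\boldsymbol\mu}z_1\cdots z_e$ as a function of $J+e$ independent variables in $[-1,1]$. By Lemma 2.3 and $\ell_0\ge4R$, its quasi-norm $\|\cdot\|_{1/(1+2k),4k}$ is at most
$$(1+|\boldsymbol\mu|)^{JR}2^{(d+1)R}\le C(\log n)^{JR}n^{1/2}\le Cn.$$
Lemma 3.3 with $t=2k$ and $x=n^\eta$ gives an NN of depth $2k-1$, size at most $Cn^\eta$ and error at most $Cn^{-s-1}$. After division by $1+Cn^{-s-1}$ it takes values in $[-1,1]$, and its error has the same order. We call it a *product NN*.

*Step 5: Blocks outside the core.* Let $\Pi\ge1$ be a parameter and put
$$M=\max\{\Pi^{1/2},(n/\Pi)^{2s}\}.$$
Both of our choices of $\Pi$ will satisfy $M\le n^{2/3}$ and $n^{4\eta}\Pi\le n$, the latter by (3.5). The *core* consists of the active blocks with $V\le\Pi$ and $D\le\Pi^{1/2}$.

Let $\beta$ be active and outside the core. Then $d\ge1$. Apply Lemma 2.6 (i) if $r_\beta=Q$, and Lemma 2.6 (ii) with $r=\lfloor X_\beta\rfloor$ otherwise. Up to an error of $m_\beta X_\beta^{-1/2}$, this replaces $u_\beta$ by at most $r_\beta$ terms $c\,T_{\boldsymbol\mu}z_1\cdots z_d$. Here $|c|\le m_\beta\le C$, and each $z_i$ is a linear form in at most $D$ variables with $|z_i|\le1$ on $U$.

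If $V>\Pi$, then $r_\beta\le n^{6\eta}(n/\Pi)^{2s}$ by (3.10). Otherwise $D>\Pi^{1/2}$, and $r_\beta\le V/D\le\Pi^{1/2}$. The total number of terms is thus at most $Cn^{9\eta}M\le Cn$.

Store $y_1,\dots,y_J$ and all the linear forms in the first hidden layer. By (3.9) this takes at most $Cn$ weights. Then apply one product NN for each term. We obtain an NN of depth $2k$ with at most $Cn^{10\eta}M$ hidden units and size at most $C(n+n^{10\eta}M)\le Cn$. By (3.9) and Step 4, it approximates the sum of the active blocks outside the core with error at most $Cn^{-s}$.

*Step 6: The core in case (i).* Take $\Pi=n^{4s/(4s+1)}$, so that $M=\Pi^{1/2}=n^{2s/(4s+1)}$. By (3.7), the core is a sum of at most $Cn^{3\eta}M^2$ terms $c\,T_{\boldsymbol\mu}y_{j_1}\cdots y_{j_d}$ with $\sum|c|\le C$. They involve at most $J+2M$ variables.

Store these variables and carry them through all layers. Evaluate the terms by product NNs in at most $Cn^{3\eta}M$ consecutive stages, with at most $\lceil M\rceil$ terms per stage, and accumulate them in a stored running sum. Each stage has $2k$ layers and size at most $Cn^\eta M$. The total size is at most $Cn^{4\eta}\Pi\le Cn$, and the error is at most $Cn^{-s-1}$.

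Run the NN of Step 5 beside the first stage and add its output to the running sum. The resulting width is at most $Cn^{10\eta}M$, which proves (i).

*Step 7: The core in case (ii).* Take $\Pi=n^{3s/(3s+1)}$, so that $M=\Pi^{2/3}=n^{2s/(3s+1)}$. We save multiplications by splitting monomials, in the spirit of [17].

The sides of a core block can be divided into two groups with products $V',V''\le\Pi^{2/3}$. This is trivial if $V\le\Pi^{2/3}$. Otherwise, order the sides decreasingly and take the shortest initial segment with product $V'\ge\Pi^{1/3}$. If it consists of one side, then $V'\le\Pi^{1/2}$. If not, all sides are below $\Pi^{1/3}$, and $V'\le\Pi^{2/3}$. In both cases $V''=V/V'\le\Pi^{2/3}$.

Write $y_{\boldsymbol j'}$ and $y_{\boldsymbol j''}$ for the monomials belonging to the two groups. Then
$$u_\beta=\frac{m_\beta}{V'}\sum_{\boldsymbol j'}T_{\boldsymbol\mu}\,y_{\boldsymbol j'}\,z_{\boldsymbol j'},\qquad z_{\boldsymbol j'}=\frac1{V''}\sum_{\boldsymbol j''}a_{\boldsymbol j'\boldsymbol j''}\,y_{\boldsymbol j''}.$$
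Store and carry the at most $J+2\Pi^{1/2}$ variables of the core. Approximate the $V''$ monomials $y_{\boldsymbol j''}$ by product NNs and store the results. In the next layer, form and store the corresponding approximations of the $z_{\boldsymbol j'}$. This takes $V'$ units and at most $V\le\Pi$ weights. These approximations lie in $[-1,1]$ and have error at most $Cn^{-s-1}$. Finish with $V'$ product NNs.

The error for $u_\beta$ is at most $Cm_\beta n^{-s-1}$. All core blocks together need depth $4k+1$, at most $Cn^{4\eta}M$ hidden units, and size at most $Cn^{4\eta}\Pi\le Cn$. Adding the NN of Step 5, with its output carried to the last layer, proves (ii). □

### 3.6 Lower bounds

A single quadratic polynomial gives lower bounds for size, width and depth.

**Theorem 3.8.** *There are $u_*\in\mathcal H(\boldsymbol b,\varepsilon)$ and $c>0$ such that the following holds for every NN $f$ and all $n,M,L\in\mathbb N$. In (i) and (ii) the activation and the depth are arbitrary.*

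*(i) If $\operatorname{size}(f)\le n$, then $\|u_*-f\|_\infty\ge c\sum_{j>n}b_j$.*

*(ii) If the first hidden layer of $f$ has at most $M$ units, then $\|u_*-f\|_\infty\ge cM^{3/2}b_{16M}^2$.*

*(iii) If $f$ is a ReLU NN of depth at most $L$ and size at most $n$, then $\|u_*-f\|_\infty\ge c\,9^{-L}n^{-2\lceil L/2\rceil}$.*

*Proof.* For $K\in\{1,2,4,\dots\}$ let $H_K$ be a $K\times K$ Hadamard matrix. Its entries are $\pm1$, and $O_K=K^{-1/2}H_K$ is orthogonal. Put $\boldsymbol y'_K=(y_j)_{2K\le j<3K}$, $\boldsymbol y''_K=(y_j)_{3K\le j<4K}$ and
$$u_*(\boldsymbol y)=c_0\Big(\sum_jb_jy_j+b_1^2y_1^2+\sum_Kb_{4K}^2\,\boldsymbol y'_K\cdot H_K\boldsymbol y''_K\Big).$$
Inside the parentheses, the coefficient of $y_iy_j$ has modulus at most $b_ib_j$. So the series converges uniformly on $U$. On the polyellipses of Def. 2.1 we have $\sum_jb_j|z_j|\le B:=\|\boldsymbol b\|_{\ell^1}+\varepsilon$. Hence $u_*\in\mathcal H(\boldsymbol b,\varepsilon)$ for $c_0=1/(B+B^2)$.

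*Step 1: Proof of (i).* The NN has at most $n$ inputs. Set these variables to $0$ and all others to $1$. Then $f(\boldsymbol y)=f(-\boldsymbol y)$, whereas $u_*(\boldsymbol y)-u_*(-\boldsymbol y)\ge2c_0\sum_{j>n}b_j$.

*Step 2: Proof of (ii).* We adapt the extreme point argument used for widths of cubes, see [19]. Choose the power of two $K$ with $2M\le K<4M$. For $\boldsymbol z\in\mathbb R^K$ define $\boldsymbol y(\boldsymbol z)$ by $\boldsymbol y'_K=O_K\boldsymbol z$, $\boldsymbol y''_K=\boldsymbol z$, and zero in all other coordinates. The linear part of the first layer of $f$ annihilates $\boldsymbol y(\boldsymbol z)$ for all $\boldsymbol z$ in a subspace $S$ with $\dim S\ge K-M\ge K/2$.

Let $\boldsymbol z$ be a vertex of the bounded polytope $\{\boldsymbol z\in S:\boldsymbol y(\boldsymbol z)\in U\}$, and put $\boldsymbol y=\boldsymbol y(\boldsymbol z)$. At least $\dim S$ coordinates of $\boldsymbol y$ have modulus $1$. Therefore $2\|\boldsymbol z\|_{\ell^2}^2=\|\boldsymbol y\|_{\ell^2}^2\ge K/2$. Since $f(\boldsymbol y)=f(-\boldsymbol y)=f(0)$,
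$$4\|u_*-f\|_\infty\ge u_*(\boldsymbol y)+u_*(-\boldsymbol y)-2u_*(0)=2c_0b_{4K}^2K^{1/2}\|\boldsymbol z\|_{\ell^2}^2\ge\tfrac12c_0b_{16M}^2M^{3/2}.$$

*Step 3: Proof of (iii).* We include a short proof of the piece count from [8]. We may assume that $f$ has depth $L$. Restrict $f$ to the $y_1$-axis. For a unit $v$ in hidden layer $\ell$, let $\pi(v)$ be the number of paths along nonzero weights from the first hidden layer to $v$, with $\pi(v)=1$ for $\ell=1$.

We claim that $v$ has at most $3^{\ell-1}\pi(v)$ breakpoints. This is clear for $\ell=1$. If $\pi(v)=0$, then $v$ is constant. Otherwise, by induction, the argument of $v$ has $P\le3^{\ell-2}\pi(v)$ breakpoints. The ReLU adds at most one on each of the $P+1$ pieces, and $2P+1\le3^{\ell-1}\pi(v)$.

A path $(v_1,\dots,v_L)$ is determined by its edges $v_1v_2,v_3v_4,\dots$ and, if $L$ is odd, by $v_L$. So there are at most $n^{\lceil L/2\rceil}$ paths. Hence $f$ is affine on a subinterval of $[-1,1]$ of length $h\ge3^{-L}n^{-\lceil L/2\rceil}$. On that interval, $u_*=c_0(b_1y_1+b_1^2y_1^2)$ has distance at least $c_0b_1^2h^2/8$ from every affine function. □

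If $L<2\lceil s/2\rceil-1$, then $2\lceil L/2\rceil<s$. By (iii), the depth in Thm. 3.4 is therefore minimal, for every $\boldsymbol b\in\ell^p$.

To state the other consequences, consider the worst-case error $\sup_{u\in\mathcal H(\boldsymbol b,\varepsilon)}\inf_f\|u-f\|_\infty$ of ReLU NNs $f$. Denote it by $E_n$ if $f$ has size at most $n$, and by $E_{n,L}$ if in addition the depth is at most $L$. Denote it by $E^{\rm w}_M$ if the only restriction is width at most $M$.

**Corollary 3.9.** *Let $s>0$ and $b_j\asymp j^{-1-s}$. Then*
$$E_n\asymp n^{-s},\qquad E_{n,L}\asymp n^{-\min\{s,\,2\lceil L/2\rceil\}}\quad\text{for fixed }L\text{ with }2\lceil L/2\rceil\ne s,$$
*and for every $\eta>0$*
$$cM^{-2s-1/2}\le E^{\rm w}_M\le C_\eta M^{-2s-1/2+\eta}.$$

*Proof.* The lower bounds follow from Thm. 3.8. Let $k=\lceil L/2\rceil$. If $s<2k$, use Cor. 3.6, which also bounds $E_n$. If $s>2k$, use Thm. 3.4 with $p=1/(1+2k)$. The upper bound for $E_M^{\rm w}$ follows from Thm. 3.7 (i). □

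The sequence $b_j=(j\log^2(1+j))^{-1/p}$ belongs to $\ell^p$. Applied to it, Thm. 3.8 shows that the rates $1/p-1$ in the size and $2/p-3/2$ in the width cannot be increased under the hypothesis $\boldsymbol b\in\ell^p$ either.

## 4 Examples and generalizations

### 4.1 Response surfaces of a diffusion problem

Let $\Omega$ be a bounded Lipschitz domain and $F,G\in H^{-1}(\Omega)$. Let $v(\boldsymbol y)\in H^1_0(\Omega)$ be the weak solution of
$$-\operatorname{div}\Big(\Big(\bar a+\sum_jy_j\psi_j\Big)\nabla v(\boldsymbol y)\Big)=F.$$
Suppose that $\bar a=1$ and that $b_j=\|\psi_j\|_{L^\infty}$ is nonincreasing and $p$-summable for some $p<1$, with $\sum_jb_j<1$. By [22, Ex. 2.2], a positive multiple of $G\circ v$ lies in $\mathcal H(\boldsymbol b,\varepsilon)$ for small $\varepsilon$. So the upper bounds of Sec. 3 apply.

For instance, let $b_j\asymp j^{-2}$ and let $\delta$ be the target accuracy. Then (1.1) gives size $O(\delta^{-1-\eta})$, with a depth bound that grows as $\delta\to0$. Our results give size $O(\delta^{-1})$ together with any one of the following:

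- one hidden layer;
- width $O(\delta^{-2/5-\eta})$;
- bounded depth and $O(\delta^{-1/2-\eta})$ hidden units.

### 4.2 Locally supported coefficients

The logarithms can also be removed from [22, Cor. 4.3], whose hypothesis is adapted to locally supported $\psi_j$.

**Corollary 4.1.** *Let $0<q<2$ and $s=1/q-1/2$. Let $\bar a\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\bar a>0$. Assume that a nondecreasing sequence $\rho_j>1$ satisfies $(\rho_j^{-1})\in\ell^q$ and $\|\sum_j\rho_j|\psi_j|/\bar a\|_{L^\infty}<1$. Then, for every $n$, a ReLU NN of size at most $Cn$ and depth $2\lceil s/2\rceil-1$ approximates $G\circ v$ uniformly with error at most $C\|G\|n^{-s}$.*

*Proof.* Put $p=1/(1+s)$, so that $1/p=1/q+1/2$, and let $k=\lceil s/2\rceil$. By [2], see also [22, Thm. 4.2 and (4.4)], we have $v=\sum_{\boldsymbol\nu}t_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}$ on $U$, with $\sum_{\boldsymbol\nu}(\boldsymbol\rho^{\boldsymbol\nu}\|t_{\boldsymbol\nu}\|_{H_0^1})^2<\infty$. With $R=R(p,4k)$,
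$$\sum_{\boldsymbol\nu\in\mathcal F}(w_{\boldsymbol\nu}^R\boldsymbol\rho^{-\boldsymbol\nu})^q=\prod_j\sum_{l\ge0}(1+l)^{Rq}\rho_j^{-lq}\le\prod_j(1+C\rho_j^{-q})<\infty.$$
Hölder's inequality gives $\sum_{\boldsymbol\nu}(w_{\boldsymbol\nu}^R\|t_{\boldsymbol\nu}\|_{H_0^1})^p<\infty$. Hence $\|G\circ v\|_{p,4k}\le C\|G\|$ by Lemma 2.3, and Lemma 3.3 applies. □

## 5 Conclusions and open questions

For algebraically decaying $\boldsymbol b$, the worst-case error of ReLU NNs of size $n$ on $\mathcal H(\boldsymbol b,\varepsilon)$ has the exact order $\sum_{j>n}b_j$. The whole class is thus no harder to express than the linear function $\sum_jb_jy_j$, and a fixed depth suffices. The width is limited by the quadratic terms instead, and its optimal rate is $2/p-3/2$.

Three questions remain open.

1. For $b_j\asymp j^{-1-s}$, the least number of hidden units needed for the error $n^{-s}$ lies between $cn^{2s/(4s+1)}$ and $C_\eta n^{2s/(3s+1)+\eta}$. We have not closed this gap.
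2. The NNs of nearly optimal width in Thm. 3.7 (i) are deep. We do not know whether this width is possible at bounded depth, or whether the factor $n^\eta$ can be removed.
3. If $b_j\asymp j^{-1-s}$ and $s=2\lceil L/2\rceil$, Thms. 3.4 and 3.8 give $cn^{-s}\le E_{n,L}\le C_\eta n^{-s+\eta}$. The exact order in this borderline case is not determined here.
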